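# THE PIGNISTIC TRANSFORMATION ON INFINITE FRAMES: AN EXACT UNIQUENESS CRITERION FOR FINITE FOCAL SETS.

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smets and Kennes derived the pignistic transformation on finite frames from four assumptions. We consider belief functions on the real line whose focal sets are finite but may be uncountably many, and we keep two assumptions: *locality* and *equal treatment*. No continuity, linearity or monotonicity is required, and betting probabilities need only be finitely additive. We prove that the two assumptions force the pignistic probability at a given belief function if and only if it is *tame*, a combinatorial condition on its focal sets. Belief functions with countably many finite focal sets are always tame. We also prove that adding full anonymity and countable additivity does not enlarge the collection of Borel families of finite focal sets on which the formula is forced.

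**Keywords:** Belief Function, Pignistic Probability, Shapley Value, Random Finite Set.

## 1. Introduction.

1\) This paper determines how far the axiomatic derivation of the pignistic probability extends beyond finite frames. Smets and Kennes (1994, Theorem 3.1) turn a basic belief assignment $m$ into a betting probability under four assumptions:

- A1: the probability of an atom is a function of the masses of the sets containing it.
- A2: this function is continuous, or bounded, in each mass.
- A3: the transformation commutes with permutations of the atoms.
- A4: an impossible atom gets probability zero and can be deleted from the frame.

They conclude that each mass is shared equally among the atoms of its focal set. The formula makes sense on an infinite frame as long as the focal sets are finite. We ask when it is still *forced* there.

2\) **Earlier work.** On a finite frame the pignistic probability is the value of Shapley (1953), and A1 is the marginality axiom of Young (1985) restricted to normalized games. Pintér (2015) proves Young's theorem on many subclasses of games. Casajus and Huettner (2014) and Basteck and Huettner (2023) let a payoff depend also on the worth of the grand coalition, under a monotonicity requirement. All these results concern finitely many players. Smets (1990, 2005a) derives the formula on finite frames from linearity.

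For infinitely many players, Artstein (1971) obtains a value as a limit of values of finite games. Monderer and Neyman (1988) treat smooth non-atomic games in the spirit of Young, with a monotonicity axiom. Smets (2005b) defines pignistic densities for focal intervals. We know of no earlier uniqueness theorem for infinitely many focal sets that rests on locality and symmetry alone, and of no description of where uniqueness fails.

3\) **Contribution.** For Borel mass distributions on the finite subsets of the real line, we prove three results.

- Locality and equal treatment keep the betting probability within $w(m)$ of the pignistic one, where $w(m)$ is the mass outside the tame part of $m$.
- Whenever $w(m)>0$, they do not force the pignistic probability at $m$.
- Even with full anonymity, the formula fails to be forced somewhere on every Borel family of focal sets that carries a non-tame assignment.

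The first result contains the Smets-Kennes theorem and its extension to countable frames. We claim no novelty for dropping continuity on *finite* frames, which Young's argument and Cauchy's equation already allow.

The infinite case does not follow by a passage to the limit, since no continuity is available. When a point lies in infinitely many focal sets, Young's induction has nowhere to start. We apply the induction instead to the *change* caused by deleting a suitable family of focal sets. That change is confined to finitely many interchangeable events.

4\) **Summary of content.** Tameness is defined in §2 and the theorems are stated in §3. Three paradigms are analysed in §4, and §5 concludes. The main proofs are in the appendices.

## 2. Belief functions with finite focal sets.

### 2.1. The model.

1\) The frame is $\Omega=\mathbb R$ and the **events** are its Borel subsets. Let $\mathcal F$ be the space of non-empty finite subsets of $\Omega$. We write $x_1(A)<\dots<x_k(A)$ for the points of $A\in\mathcal F$. This identifies $\mathcal F$ with a disjoint union of open subsets of the spaces $\mathbb R^k$. A **family** is a Borel subset of $\mathcal F$. For an event $B$, put
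$$[B]=\{A\in\mathcal F: A\cap B\neq\emptyset\}.$$

A **basic belief assignment** (bba) is a Borel probability measure $m$ on $\mathcal F$. It is **carried** by $\mathcal H$ if $m(\mathcal H)=1$. Its plausibility function is $\mathrm{pl}(B)=m([B])$, and its **pignistic probability** is
$$\mathrm{BetP}(B,m)=\int\frac{|A\cap B|}{|A|}\,dm(A). \tag{2.1}$$
The sizes of the focal sets need not be bounded.

2\) We use three facts about standard Borel spaces (Kechris 1995, §§15 and 18).

- Any two uncountable Borel sets are Borel isomorphic.
- The image of a Borel set under a Borel injection is Borel.
- (Lusin-Novikov) A Borel subset of a product with countable vertical sections is a countable disjoint union of graphs of Borel functions with Borel domains. In particular its first projection is Borel.

By the first fact, any uncountable standard Borel frame could replace $\mathbb R$. We also fix a countable algebra $\mathfrak A$ of families that separates the elements of $\mathcal F$.

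### 2.2. Tame assignments.

A **strip** is a family $\mathcal M$ of pairwise disjoint sets of a common size $k$. Its members are its **rows**. Its $i$-th **column** is the event $\{x_i(M):M\in\mathcal M\}$. The columns are pairwise disjoint.

For $i\ne j$, the strip satisfies **condition $(i,j)$** for $m$ if the following holds for $m$-almost every $A$:

> if $A$ meets column $j$, then for every row $M$, $x_i(M)\in A$ implies $x_j(M)\in A$.

The strip is **regular** if it satisfies all these conditions. Equivalently, almost every focal set that meets two columns meets them in the same rows. Each condition $(i,j)$ passes to substrips.

The **wild mass** $w(m)$ is the infimum of the mass left uncovered by finitely many regular strips. The bba is **tame** if $w(m)=0$, that is, if it is carried by a countable union of regular strips.

A single focal set is a regular strip. Hence every bba with countably many focal sets is tame.

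## 3. Derivation of the pignistic probability.

### 3.1. The assumptions.

A non-empty class $\mathcal D$ of bbas is **hereditary** if it is closed under the following operation: restrict a bba to a family, and give the missing mass to finitely many singletons. Examples are the class of all bbas, the class of those with countably many focal sets, and the class of those with finitely many.

A **transformation** on $\mathcal D$ assigns to each $m\in\mathcal D$ a *finitely additive* probability $P(\cdot,m)$ on the events. It is **admissible** if it satisfies the next two assumptions.

**Assumption 1 (locality):** If $m$ and $m'$ have the same restriction to $[B]$, then $P(B,m)=P(B,m')$.

**Assumption 2 (equal treatment):** If $\sigma$ is a Borel involution of $\Omega$ such that $\sigma A=A$ for $m$-almost every $A$, then $P(\sigma B,m)=P(B,m)$ for every event $B$.

Assumption 1 is A1 written for events. On a finite frame the two are equivalent.

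Assumption 2 only exchanges points that the evidence does not distinguish. The counterpart of A3 is the stronger requirement of **anonymity**: $P(gB,gm)=P(B,m)$ for every Borel bijection $g$ of $\Omega$, where $gm$ is the image of $m$.

There is no counterpart of A4. Impossible events will be shown to get probability zero, and the frame always has spare points.

### 3.2. The theorems.

**Theorem 3.1:** Let $P$ be an admissible transformation on a hereditary class $\mathcal D$. For every $m\in\mathcal D$ and every event $B$,
$$|P(B,m)-\mathrm{BetP}(B,m)|\le w(m). \tag{3.1}$$
In particular, $P(\cdot,m)=\mathrm{BetP}(\cdot,m)$ if $m$ is tame.

Proof: see Appendix 1.

**Theorem 3.2:** If $m$ is not tame, there is an admissible transformation $P$, defined on all bbas and with countably additive values, such that $P(\cdot,m)\neq\mathrm{BetP}(\cdot,m)$.

Proof: see Appendix 2.

BetP is itself admissible. So *the two assumptions determine the betting probability at $m$ exactly when $m$ is tame*. The next theorem shows that, at the level of families, the obstruction survives full anonymity.

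**Theorem 3.3:** For a family $\mathcal H$, the following are equivalent.

(a) Every bba carried by $\mathcal H$ is tame.

(b) Every local and anonymous transformation, defined on all bbas and with countably additive values, equals BetP at every bba carried by $\mathcal H$.

Proof: see Appendix 3.

**Corollary 1:** Suppose a countably additive probability is assigned to every bba with finite focal sets on every finite or countable frame. Assume that:

- A1 holds;
- two atoms lying in the same focal sets get the same probability;
- any set of impossible atoms gets probability zero and can be deleted without effect.

Then every atom $x$ gets probability $\sum_{A\ni x}m(A)/|A|$. The same holds if only finite frames are considered, which gives the Smets-Kennes theorem.

Proof: Label the atoms by real numbers. Let $\mathcal D$ consist of the bbas with countably (respectively finitely) many focal sets. Define $P(\cdot,m)$ using any allowed frame that contains the focal sets. By the third hypothesis the choice does not matter.

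Locality follows by computing in a frame common to $m$ and $m'$ and summing over the atoms in $B$. If $\sigma$ fixes every focal set, then $x$ and $\sigma x$ lie in the same focal sets, and equal treatment follows by summation. All members of $\mathcal D$ are tame, so Theorem 3.1 applies. QED

**Corollary 2:** An admissible transformation on all bbas that has countably additive values and is continuous for weak convergence equals BetP.

Proof: The bbas with finitely many focal sets are tame and weakly dense, and BetP is weakly continuous. QED

## 4. Three paradigms.

### 4.1. Sparse or hierarchical evidence.

1\) *If each point lies in finitely many members of $\mathcal H$, every bba carried by $\mathcal H$ is tame.*

For $M\in\mathcal H$, let $N(M)$ be the finite collection of those $M'\ne M$ in $\mathcal H$ such that some member of $\mathcal H$ meets both $M$ and $M'$. For $\mathcal S\in\mathfrak A$ and $k\ge1$, consider
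$$\{M\in\mathcal H\cap\mathcal S:\ |M|=k,\ N(M)\cap\mathcal S=\emptyset\}.$$
These collections are Borel by Lusin-Novikov, and they cover $\mathcal H$. No member of $\mathcal H$ meets two sets of the same collection, so each collection is a regular strip. This is the colouring argument of Kechris, Solecki and Todorcevic (1999).

2\) *If any two members of $\mathcal H$ are nested or disjoint, every bba carried by $\mathcal H$ is tame.*

The members of size $k$ form a strip. Let $A\in\mathcal H$ contain $x_i(M)$ and meet column $j$. Either $A\supseteq M$, or $A\subseteq M$ and $A$ meets column $j$ inside $M$. In both cases $x_j(M)\in A$.

### 4.2. The prime suspect.

Given $m$, let $Z=\{x:\mathrm{pl}(\{x\})>0\}$. This is the set of point masses of $\mathrm{BetP}(\cdot,m)$, so it is countable. Put $A^\circ=A\cap Z$ if this set is non-empty, and $A^\circ=A$ otherwise. Define
$$P^\circ(B,m)=\int\frac{|A^\circ\cap B|}{|A^\circ|}\,dm(A). \tag{4.1}$$

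This transformation is anonymous and has countably additive values. Replacing $Z$ by a larger countable set changes $A^\circ$ only on a null family. Two bbas can therefore be treated with the same $Z$. It follows that $P^\circ$ is local, and that it is linear under mixtures of two bbas.

Let the focal set be $\{0,t+1,\dots,t+k-1\}$, with $k\geq2$ and $t$ uniform on $(0,1)$. Then $P^\circ(\{0\},m)=1$, whereas $\mathrm{BetP}(\{0\},m)=1/k$.

So on the real line, locality, anonymity and linearity under finite mixtures together do not force (2.1). Letting $k$ grow also shows that $w(m)$ in (3.1) cannot be replaced by $c\,w(m)$ with a constant $c<1$.

### 4.3. Rational distances.

Uniqueness can fail even if each point lies in only countably many focal sets. Let $\mathcal H$ consist of the pairs $\{x,x+q\}$ with $q$ a positive rational. Define $m$ by taking $x$ Gaussian and $q$ independent of $x$, with every value of $q$ having positive probability.

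Suppose a regular strip $\mathcal M$ has positive mass. For some $q$, the set $C=\{x:\{x,x+q\}\in\mathcal M\}$ has positive Lebesgue measure. So does $C\cap(C-s)$ for a small rational $s>0$. For $x$ in this intersection, the set $\{x,x+s+q\}$ contains $x$, meets the second column and omits $x+q$. These sets have positive mass, which contradicts regularity.

Hence $w(m)=1$. By Theorem 3.3, some local and anonymous transformation differs from BetP at a bba carried by $\mathcal H$.

## 5. Conclusions.

1\) For finite focal sets, locality and equal treatment justify the pignistic probability precisely at the tame assignments. Elsewhere a further requirement is needed. Weak continuity suffices, while anonymity and linearity under finite mixtures do not in general.

2\) Theorem 3.3 is a statement about families. It does not identify the individual bbas at which full anonymity forces the formula.

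3\) Infinite focal sets, such as intervals, are outside our results. Some restriction is unavoidable. If $m(\Omega)=1$ were allowed, the argument that opens Appendix 1 would deduce $P(\Omega,m)=0$ from equal treatment.

## Appendix 1.

**Proof of Theorem 3.1.** Write $\delta_z$ for the bba with unit mass on $\{z\}$. All finite mixtures of such bbas belong to $\mathcal D$.

1\) *Impossible events.* Split $\Omega\setminus\{z\}$ into three uncountable events $N_1,N_2,N_3$. Any two disjoint uncountable events are exchanged by a Borel involution that fixes all other points. By equal treatment, $P(\cdot,\delta_z)$ takes the same value on $N_1$, $N_2$, $N_3$ and $N_2\cup N_3$. That value must be zero, so $P(\Omega\setminus\{z\},\delta_z)=0$.

Now let $m([N])=0$ and choose $z\notin N$. Locality gives $P(N,m)=P(N,\delta_z)=0$.

2\) *Isolated singletons.* By locality, $P(\{z\},m)$ has a common value $h_z(t)$ for all $m\in\mathcal D$ whose restriction to $[\{z\}]$ is $t\delta_z$. By step 1, $h_z(0)=0$ and $h_z(1)=1$. Also, for distinct points $a,b,c$ and $s,t\ge0$ with $s+t\le1$,
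$$h_a(s)+h_b(t)=1-h_c(1-s-t)=h_a(s+t).$$
This is a Pexider equation, as in the proof of Smets and Kennes. Taking $s=0$ gives $h_b=h_a$. The common function is additive and non-negative on $[0,1]$, so $h_z(t)=t$.

3\) *The deviation.* Fix $m\in\mathcal D$. Only countably many points have positive plausibility, so we can fix $z$ with $m([\{z\}])=0$. For a family $\mathcal G$, put
$$m_{\mathcal G}=m|_{\mathcal G}+(1-m(\mathcal G))\,\delta_z,\qquad d_{\mathcal G}(B)=P(B,m_{\mathcal G})-\mathrm{BetP}(B,m_{\mathcal G}).$$
By step 2, both probabilities give $1-m(\mathcal G)$ to $\{z\}$. Hence:

(D1) $d_{\mathcal G}$ is finitely additive, $d_{\mathcal G}(\Omega)=d_{\mathcal G}(\{z\})=0$, and $|d_{\mathcal G}(B)|\le m(\mathcal G)$.

(D2) $d_{\mathcal G}(B)$ depends on $\mathcal G$ only through $\mathcal G\cap[B]$. This is locality applied to $B\setminus\{z\}$.

(D3) $d_{\mathcal G}(\sigma B)=d_{\mathcal G}(B)$ if the Borel involution $\sigma$ fixes $z$ and almost every member of $\mathcal G$.

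4\) *Deleting a regular strip does not affect the deviation on its columns.* Let $\mathcal M$ be a regular strip for $m$, with columns $C_1,\dots,C_k$ that avoid $z$. Put
$$\Delta_{\mathcal G}=d_{\mathcal G\cup\mathcal M}-d_{\mathcal G\setminus\mathcal M}.$$
By (D2), $\Delta_{\mathcal G}(B)$ depends only on $\mathcal G\cap[B]$, and it vanishes if $B$ misses all the columns. With (D1) we get, for every family $\mathcal G$,
$$\sum_{i=1}^k\Delta_{\mathcal G}(C_i)=0. \tag{A.1}$$

We now use a variant of Young's induction. Fix $\mathcal G$. For non-empty $T\subseteq\{1,\dots,k\}$, let
$$\mathcal G_T=\mathcal G\cap\bigcap_{i\in T}[C_i].$$
For distinct $i,j\in T$, let $\sigma$ exchange $x_i(M)$ and $x_j(M)$ in every row $M$, and fix all other points. It fixes $z$ and every row. By regularity, it fixes almost every member of $\mathcal G_T$. So by (D3), $\Delta_{\mathcal G_T}(C_i)$ has a common value $f(T)$ for all $i\in T$.

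For $j\notin T$, (D2) gives $\Delta_{\mathcal G_T}(C_j)=f(T\cup\{j\})$. Applied to $\mathcal G_T$, relation (A.1) becomes
$$|T|\,f(T)+\sum_{j\notin T}f(T\cup\{j\})=0.$$
Downward induction on $|T|$ gives $f=0$. By (D2) again, $\Delta_{\mathcal G}(C_i)=f(\{i\})=0$.

5\) *Nor does it affect the deviation on any other event.* Let $B\subseteq C_i$ be an event, and let $\mathcal M'=\mathcal M\cap[B]$. This is a regular strip whose $i$-th column is $B$. By (D2), and by step 4 for $\mathcal M'$,
$$\Delta_{\mathcal G}(B)=d_{\mathcal G\cup\mathcal M'}(B)-d_{\mathcal G\setminus\mathcal M'}(B)=0.$$
Finite additivity gives $\Delta_{\mathcal G}=0$. Thus $d_{\mathcal G}=d_{\mathcal G\setminus\mathcal M}$ whenever $\mathcal M\subseteq\mathcal G$.

6\) Let $\mathcal M_1,\dots,\mathcal M_r$ be regular strips. Without changing the mass they cover, we may pass to substrips so that no row is repeated and no row contains $z$. Let $\mathcal G$ be the complement of their union in $\mathcal F$.

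Applying step 5 to each strip in turn gives $d_{\mathcal F}=d_{\mathcal G}$, so $|d_{\mathcal F}(B)|\le m(\mathcal G)$. Since $m_{\mathcal F}=m$, taking the infimum proves (3.1). QED

## Appendix 2.

Both converses use transformations that move probability between two points of a focal set.

1\) *Transfers.* For a bba $m$, define a symmetric probability measure on $\Omega^2$ by
$$\nu_m(E)=\int\frac{|E\cap(A\times A)|}{|A|^2}\,dm(A).$$
Both its marginals are $\mathrm{BetP}(\cdot,m)$.

Suppose that, for every bba $m$, certain Borel rectangles $C\times C'$ are declared **free**, in such a way that:

(F1) every Borel subrectangle of a free rectangle is free;

(F2) whether $C\times C'$ is free depends only on the restriction of $m$ to $[C]\cap[C']$.

Let $U_m$ be an essential union of the free rectangles. This means a countable union of them with maximal $\nu_m$-measure. It contains every free rectangle up to a null set, and it is unique up to a null set. Put
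$$Q(B,m)=\mathrm{BetP}(B,m)+\nu_m\big(U_m\cap(B\times\Omega)\big)-\nu_m\big(U_m\cap(\Omega\times B)\big).$$

**Lemma 1:**

(i) $Q$ is a local transformation with countably additive values.

(ii) Let $g$ be a Borel bijection such that $C\times C'$ is free for $m$ exactly when $gC\times gC'$ is free for $gm$. Then $Q(gB,gm)=Q(B,m)$.

(iii) If $D\times\Omega$ is free for $m$, then
$$Q(D,m)-\mathrm{BetP}(D,m)=\nu_m\big((\Omega\times D)\setminus U_m\big).$$

Proof: (i) $Q(\cdot,m)$ is countably additive with total mass 1. It is non-negative because $\nu_m(\Omega\times B)=\mathrm{BetP}(B,m)$.

Let $m$ and $m'$ agree on $[B]$. Then $\nu_m$ and $\nu_{m'}$ have the same restriction to $B\times\Omega$. By (F1), $U_m\cap(B\times\Omega)$ is an essential union of the free rectangles contained in $B\times\Omega$. By (F2), these rectangles are the same for $m$ and $m'$. The same argument applies to $\Omega\times B$, which proves locality.

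(ii) The map $g\times g$ sends $\nu_m$ to $\nu_{gm}$, and it sends $U_m$ to $U_{gm}$ up to a null set.

(iii) We have $\nu_m(U_m\cap(D\times\Omega))=\nu_m(D\times\Omega)=\nu_m(\Omega\times D)$. QED

2\) **Proof of Theorem 3.2.** Let $D$ be an open interval with rational endpoints. Call $C\times C'$ **$D$-free** for a bba if that bba is carried by a family $\mathcal H$ with the following property:

> if $M,A\in\mathcal H$ both meet $C'$, if $M\cap A\cap C\ne\emptyset$, and if $M\cap D$ is a single point $y$, then $y\in A$.

(F1) is clear. (F2) holds because the property involves only members of $[C]\cap[C']$, so all other sets may be added to $\mathcal H$. The rectangle $D\times\Omega$ is always $D$-free. Let $Q_D$ be the resulting transformation.

Suppose a Borel involution $\sigma$ fixes almost every focal set. A family $\mathcal H$ that works for $C\times C'$ can be reduced to its $\sigma$-invariant members, and it then works for $\sigma C\times\sigma C'$. By Lemma 1(i) and (ii), $Q_D$ is admissible.

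It remains to show that $m$ is tame if $Q_D(D,m)=\mathrm{BetP}(D,m)$ for every $D$.

In that case Lemma 1(iii) provides, for each $D$, a countable list of $D$-free rectangles covering $\Omega\times D$ up to a $\nu_m$-null set. Intersecting countably many families of mass 1, we obtain one family $\mathcal H$ carrying $m$ such that:

- $\mathcal H$ works for every rectangle of every list;
- for each $M\in\mathcal H$ and each $D$, the list for $D$ covers $M\times(M\cap D)$.

Given $M\in\mathcal H$ of size $k$, choose disjoint rational intervals $D_1,\dots,D_k$ with $x_i(M)\in D_i$. For $i\ne j$, choose from the list for $D_j$ a rectangle $C_{ij}\times C'_{ij}$ that contains $(x_i(M),x_j(M))$.

There are countably many possible choices of these data. Fix one, and let $\mathcal M$ be the family of all $M\in\mathcal H$ of size $k$ that fit it.

Let $M\in\mathcal M$ and $i\neq j$. Suppose $A\in\mathcal H$ contains $x_i(M)$, and also contains $x_j(M')$ for some $M'\in\mathcal M$. Then $M$ and $A$ both meet $C'_{ij}$, they share a point of $C_{ij}$, and $M\cap D_j=\{x_j(M)\}$. Therefore $x_j(M)\in A$.

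Taking $A=M'$ shows that two intersecting members of $\mathcal M$ are equal. So $\mathcal M$ is a strip, and the previous paragraph says that it is regular. These strips cover $\mathcal H$, so $m$ is tame. QED

## Appendix 3.

**Proof of Theorem 3.3.** Anonymity implies equal treatment, so (a) implies (b) by Theorem 3.1. Conversely, let $\mathcal H$ carry a bba $m$ that is not tame.

Suppose first that some point $x$ lies in uncountably many members of $\mathcal H$. Let $m'$ be an atomless probability on $\mathcal H\cap[\{x\}]$, and let $Z$ be its countable set from §4.2. Almost every focal set contains $x\in Z$. Almost none is contained in $Z$, since $Z$ has only countably many finite subsets. Hence $P^\circ(Z,m')=1>\mathrm{BetP}(Z,m')$, and (b) fails.

From now on, each point lies in countably many members of $\mathcal H$. An anonymous transformation cannot refer to a fixed interval $D$, so we encode the required information in ratios of masses. These ratios are the Radon-Nikodym cocycle of Feldman and Moore (1977). Their use as an invariant is suggested by the ratio set of Krieger (1970).

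1\) *Ratios of masses.* Let
$$R=\{(A,A')\in\mathcal H^2:\ A\ne A',\ A\cap A'\neq\emptyset\}.$$
This Borel relation has countable sections in both directions. Applying Lusin-Novikov in both coordinates, we partition it into the graphs of countably many Borel injections $\gamma_n:\mathcal X_n\to\mathcal H$. After subdividing by means of $\mathfrak A$, we may assume $\mathcal X_n\cap\gamma_n\mathcal X_n=\emptyset$.

On $\mathcal X_n$, compare $m$ with the measure $\mathcal Y\mapsto m(\gamma_n\mathcal Y)$. By the Lebesgue decomposition, $\mathcal X_n$ splits into three Borel parts:

- a part on which the two measures are equivalent;
- a part $\mathcal N_n$ with $m(\mathcal N_n)=0$;
- a part $\mathcal N'_n$ with $m(\gamma_n\mathcal N'_n)=0$.

Delete from $\mathcal H$ all the null families $\mathcal N_n$ and $\gamma_n\mathcal N'_n$, and restrict $R$ and the $\gamma_n$ accordingly. The two measures are now equivalent on each $\mathcal X_n$. So there is a Borel function $\ell:R\to\mathbb R$ with
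$$m(\gamma_n\mathcal Y)=\int_{\mathcal Y}e^{\ell(A,\gamma_nA)}\,dm(A)\qquad\text{for all Borel }\mathcal Y\subseteq\mathcal X_n. \tag{A.2}$$

Give the graph of $\gamma_n$ the measure transported from $m|_{\mathcal X_n}$, and let $\rho$ be the resulting measure on $R$. A Borel subset of $R$ is $\rho$-null exactly when its first projection is $m$-null, and exactly when its second projection is $m$-null.

For $u\ge0$ in $L^1(m)$, let $m_u$ be the bba proportional to $e^{-u}m$. It has the same null families as $m$. It satisfies (A.2) with $\ell$ replaced by
$$\ell_u(A,A')=\ell(A,A')+u(A)-u(A').$$

**Lemma 2:** For some such $u$, the function $\ell_u$ is injective on $R\setminus N$, where $N$ is a Borel $\rho$-null set.

Proof: For $\mathcal S\in\mathfrak A$ and $a\in\{-1,0,1\}$, let $R(n,\mathcal S,a)$ be the part of the graph of $\gamma_n$ on which $1_{\mathcal S}(A)-1_{\mathcal S}(A')=a$.

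Fix $n,n',\mathcal S$ and $a\ne b$. Let $\alpha_u$ and $\beta_u$ be the images under $\ell_u$ of the restrictions of $\rho$ to $R(n,\mathcal S,a)$ and to $R(n',\mathcal S,b)$. They are finite measures on $\mathbb R$. We claim that they are mutually singular for a dense $G_\delta$ set of $u$ in the positive cone of $L^1(m)$.

Mutual singularity means
$$\inf_\varphi\Big(\int\varphi\,d\alpha_u+\int(1-\varphi)\,d\beta_u\Big)=0,$$
where $\varphi$ ranges over the continuous functions $\mathbb R\to[0,1]$. By the equivalence of measures in (A.2), convergence of $u$ in $L^1(m)$ implies convergence of $\ell_u$ in measure on each graph. So for each $\varphi$ the expression in brackets is continuous in $u$. The infimum is non-negative and upper semicontinuous, and its zero set is a $G_\delta$.

For density, take any $u$ and $\varepsilon>0$. Since $\mathcal X_n\cap\gamma_n\mathcal X_n=\emptyset$, we can add to $u$ a function supported on $\mathcal X_n$, with values in $[0,\varepsilon)$, so that $\alpha_u$ is carried by $\varepsilon\mathbb Z$.

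Next add $t1_{\mathcal S}$ with $0<t<\varepsilon$. This translates $\alpha_u$ by $ta$ and $\beta_u$ by $tb$. The translates are mutually singular unless $\beta_u(\varepsilon\mathbb Z+t(a-b))>0$, which happens for only countably many $t$. This proves the claim.

By Baire's theorem, one $u$ works for all $n,n',\mathcal S$ and $a\ne b$. Fix a finite Borel version of it. After one Borel null set $N$ is removed, $\ell_u$ takes disjoint sets of values on each such pair of pieces.

Finally, take distinct elements $(A,A')$ and $(E,E')$ of $R$. Since $A\ne A'$ and $E\ne E'$, some $\mathcal S\in\mathfrak A$ satisfies
$$1_{\mathcal S}(A)-1_{\mathcal S}(A')\ne1_{\mathcal S}(E)-1_{\mathcal S}(E').$$
So the two elements lie in such a pair of pieces, which proves injectivity. QED

Fix this $u$ and this $N$.

2\) *A strip with a persistent defect.* By Lusin-Novikov, there is a Borel integer-valued function $\kappa(x,A)$, defined for $x\in A\in\mathcal H$, that is injective in $A$ for each $x$.

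Fix $k$, disjoint rational intervals $I_1,\dots,I_k$ and integers $\kappa_1,\dots,\kappa_k$. Consider the $M\in\mathcal H$ of size $k$ with $x_i(M)\in I_i$ and $\kappa(x_i(M),M)=\kappa_i$ for all $i$. Two such sets with a common point are equal. Hence $\mathcal H$ is a countable union of strips.

Take a countable union of regular strips with maximal mass. This mass is less than 1. So outside this union there is a strip $\mathcal M_0\subseteq\mathcal H$ of positive mass, and it has no regular substrip of positive mass.

It follows that there are a substrip $\mathcal M\subseteq\mathcal M_0$ of positive mass and indices $i\ne j$ such that
$$\text{no substrip of }\mathcal M\text{ of positive mass satisfies condition }(i,j). \tag{A.3}$$
Otherwise we could shrink $\mathcal M_0$ once for each ordered pair of indices and reach a regular substrip of positive mass.

Let $k$ be the size of the rows of $\mathcal M$, and let $D$ be its $j$-th column. Put
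$$R_1=\{(M,A)\in R:\ M\in\mathcal M,\ x_i(M)\in A,\ x_j(M)\notin A\},\qquad V=\ell_u(R_1\setminus N).$$
By Lemma 2, $V$ is a Borel subset of $\mathbb R$.

3\) *The transformation.* Let $\mu$ be any bba. Say that a Borel injection $\gamma:\mathcal X\to\mathcal F$ with $\mu(\mathcal X)>0$ **marks** $C\times C'$ for $\mu$ if:

- for every $A\in\mathcal X$, the sets $A$ and $\gamma A$ are distinct, both meet $C'$, and $A\cap\gamma A\cap C\ne\emptyset$;
- there is a Borel function $v:\mathcal X\to V$ with $\mu(\gamma\mathcal Y)=\int_{\mathcal Y}e^{v}\,d\mu$ for all Borel $\mathcal Y\subseteq\mathcal X$.

Declare a rectangle free if nothing marks it. (F1) and (F2) are immediate. If $\gamma$ marks $C\times C'$ for $\mu$, then $g\gamma g^{-1}$ marks $gC\times gC'$ for $g\mu$. By Lemma 1, the resulting transformation $Q$ is local and anonymous, and has countably additive values. We evaluate it at $m_u$.

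4\) *The rectangle $D\times\Omega$ is free for $m_u$.* Suppose $\gamma$ marks it. Since $e^v>0$, both $A$ and $\gamma A$ lie in $\mathcal H$ for almost every $A\in\mathcal X$. So $\gamma$ agrees with some $\gamma_n$ on a family of positive mass.

For almost every $A$ in that family, $(A,\gamma A)\notin N$, and uniqueness of densities gives $\ell_u(A,\gamma A)=v(A)\in V$. By Lemma 2, $(A,\gamma A)\in R_1$.

Thus $A$ is a row of $\mathcal M$, and its only point in $D$, namely $x_j(A)$, is not in $\gamma A$. This contradicts $A\cap\gamma A\cap D\ne\emptyset$.

5\) *If $C\times C'$ is free for $m_u$, the following substrip is null:*
$$\mathcal M'=\{M\in\mathcal M:\ x_i(M)\in C,\ x_j(M)\in C'\}.$$
Suppose not. By (A.3), $\mathcal M'$ fails condition $(i,j)$. Its $j$-th column lies in $C'$, so the set
$$\{(M,A)\in R_1:\ M\in\mathcal M',\ A\cap C'\ne\emptyset\}$$
has a second projection of positive mass. This set is therefore not $\rho$-null.

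After $N$ is removed, it still meets the graph of some $\gamma_n$ in a non-null set. The corresponding restriction of $\gamma_n$ marks $C\times C'$, with $v(M)=\ell_u(M,\gamma_nM)$. This is a contradiction.

6\) The set $U_{m_u}$ is a countable union of free rectangles. By step 5, the pair $(x_i(M),x_j(M))$ lies in $(\Omega\times D)\setminus U_{m_u}$ for almost every $M\in\mathcal M$. Step 4 and Lemma 1(iii) now give
$$Q(D,m_u)-\mathrm{BetP}(D,m_u)\ge\frac{m_u(\mathcal M)}{k^2}>0.$$
Since $m_u$ is carried by $\mathcal H$, (b) fails. QED
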